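# How Often Can an Almost Accessible Transition Be Made? Limit Laws for Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of an imprecise Markov chain can hinge on transitions that are only almost accessible: they can be made, but never without some risk of leaving the maximal class in which they lie. We ask how often such a transition can be made. For finite chains under epistemic irrelevance with semialgebraic credal sets, we show that it has a rational index $\beta>1$. The upper probability of making it at least $sn^{1-1/\beta}$ times in $n$ steps, without leaving the class, tends to a Weibull tail $\exp(-\kappa s^\beta)$. A non-decreasing quota $b_n$ can be met at all large times, without ever leaving, if and only if $\sum_n(b_n/n)^\beta<\infty$. In the same setting, we classify the upper fluctuations of the cumulative reward inside the class, for almost every reward function. They are tight, or follow a Weibull law, or follow a power $\gamma\in\,]0,1]$ of the normal tail.

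## 1 INTRODUCTION

An imprecise Markov chain replaces each row of a transition matrix by a set of mass functions [De Cooman et al., 2009]. De Bock et al. [2026] recently determined when the upper expectations of such a chain converge. Their criterion uses a graph with edges of an unusual kind. These stand for transitions that carry a risk of leaving a class, where the risk can be made negligible compared to the probability of the transition. For convergence, such an edge counts as much as any other. We ask how often it can actually be used and, more generally, what such risks do to the fluctuations of a cumulative reward. For semialgebraic credal sets, Theorem 6 answers the first question for every such edge in a maximal class, and Theorem 8 answers the second for almost every reward on that class.

Earlier work on sums along imprecise Markov chains determines their first-order behaviour, that is, the limits of time averages [De Cooman et al., 2016, T'Joens and De Bock, 2021, Sangalli et al., 2026]. Exponential growth rates are the subject of risk-sensitive control [Howard and Matheson, 1972, Anantharam and Borkar, 2017], and Wang and Atia [2026] observe that curved sets of transition probabilities can slow down average-reward iterations. Central limit theorems under nonlinear expectations [Peng, 2008, Fang et al., 2019, Li and Hu, 2025] treat independent summands, with no class that can be left. We are not aware of earlier limit laws in the present setting. Our first result is an analogue of the theorem of Darling and Kac [1957] on null recurrent chains, with a finite state space and a different limit.

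Section 2 recalls the model and almost accessibility. Section 3 introduces the function that governs the fluctuations, and Section 4 states the limit laws. All proofs are in the appendices.

## 2 IMPRECISE MARKOV CHAINS

### 2.1 COMPATIBLE PROCESSES

Fix a finite state space $\mathcal X$ and, for each $x\in\mathcal X$, a *credal set* $\mathcal Q^x$: a non-empty closed convex set of mass functions on $\mathcal X$. The upper transition operator is $\overline{\mathrm T}h(x):=\max_{q\in\mathcal Q^x}\mathrm E_q(h)$. It is *finitely generated* if all credal sets are polytopes. A credal set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities.

A probability measure on paths is *compatible* if, given any history that ends in $y$, the mass function of the next state belongs to $\mathcal Q^y$. We write $\overline{\mathrm P}_x$ and $\overline{\mathrm E}_x$ for suprema over compatible measures that start in $x$. This is the imprecise Markov chain under epistemic irrelevance, the only type that we consider.

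**Example 1.** Our running example is that of De Bock et al. [2025, 2026]. The states are $\mathsf R,\mathsf G,\mathsf B$, and $\mathsf R$ is absorbing. The set $\mathcal Q^{\mathsf B}$ is the convex hull of $\mathbb I_{\mathsf R}$ and $\mathbb I_{\mathsf G}$. The set $\mathcal Q^{\mathsf G}$ is the convex hull of $\mathbb I_{\mathsf R}$ and of
$$\epsilon^2\mathbb I_{\mathsf R}+\epsilon\mathbb I_{\mathsf G}+(1-\epsilon-\epsilon^2)\mathbb I_{\mathsf B},\qquad \epsilon\in[0,1/2].$$

### 2.2 ALMOST ACCESSIBILITY

Following De Bock et al. [2026], a non-empty set $A$ is a *filtering class* if $A=\{x:\overline{\mathrm T}\mathbb I_A(x)=1\}$. Its graph $\mathcal G_A(\overline{\mathrm T})$ has an edge $x\to y$ between states of $A$ if
$$(\forall a>0)(\exists q\in\mathcal Q^x)\quad q(y)>a\,q(A^{\mathrm c}).\tag{1}$$
Every state of $A$ has an outgoing edge, by their Lemma 7. An *$A$-maximal communication class* is a strongly connected component that no edge leaves. Their convergence criterion requires certain classes of this kind to be aperiodic.

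From now on, we fix a filtering class $A$ and an $A$-maximal communication class $C$, which may be periodic. We let $\tau:=\inf\{n:X_n\notin C\}$.

**Definition 1.** An edge $x\to y$ in $C$ is *risky* if $q(C)<1$ for every $q\in\mathcal Q^x$ with $q(y)>0$.

A *reward* is a function $f:C\times C\to\mathbb R$. On $\{\tau>n\}$, its cumulative value is $S_n:=\sum_{k<n}f(X_k,X_{k+1})$. For $g\in\mathbb R^C$, we write $\nabla g(x,y):=g(y)-g(x)$.

**Example 2.** In the running example, take $A=C=\{\mathsf G,\mathsf B\}$. The loop $\mathsf G\to\mathsf G$ is risky, and it is this loop that makes $\overline{\mathrm T}$ convergent. If $f$ is its indicator, then $S_n$ counts how often it is used.

## 3 GROWTH RATES

### 3.1 WEIGHTED OPERATORS

For $F\in\mathbb R^{C\times C}$, $h\in\mathbb R^C_{\ge0}$ and $x\in C$, let
$$\overline{\mathrm T}_Fh(x):=\max_{q\in\mathcal Q^x}\sum_{y\in C}q(y)e^{F(x,y)}h(y).$$
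Such operators are standard in risk-sensitive control. What almost accessibility adds is the last assertion of the next lemma.

**Lemma 2.** *For every $F$, there are a unique number $\Lambda(F)$ and some $\ell_F\in\mathbb R^C$ with $\min\ell_F=0$ such that $\overline{\mathrm T}_Fe^{\ell_F}=e^{\Lambda(F)+\ell_F}$. Let $\omega(F)$ be the supremum of $\max\ell_F$ over all such $\ell_F$. Then for all $x\in C$ and $n\in\mathbb N$,*
$$\Big|\log\overline{\mathrm E}_x\big(e^{\sum_{k<n}F(X_k,X_{k+1})}\mathbb I_{\{\tau>n\}}\big)-n\Lambda(F)\Big|\le\omega(F).\tag{2}$$
*Moreover, $\Lambda(0)=0$, and $\omega(F)\to0$ as $F\to0$.*

### 3.2 FLOWS

A *circulation* is a non-negative measure $\nu$ on $C\times C$ whose two marginals coincide. We denote this marginal by $\pi_\nu$ and the total mass by $|\nu|$. The *rows* of $\nu$ are $P_\nu(x,\cdot):=\nu(x,\cdot)/\pi_\nu(x)$, for $\pi_\nu(x)>0$. We call $\nu$ *irreducible* if the matrix $P_\nu$ is. Every circulation is a sum of irreducible ones on disjoint sets of states.

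A *flow* is a circulation of mass one whose rows belong to the corresponding credal sets. It describes a compatible stationary chain that takes no risk. The flows form a non-empty compact convex set. Let
$$\mu:=\max\{\langle\nu,f\rangle:\nu\text{ is a flow}\},$$
and call the maximisers *optimal*. For an irreducible optimal flow $\nu$, the Poisson equation provides a function $g$ such that $d:=f-\mu+\nabla g$ has mean zero under every row of $\nu$. The *variance* of $\nu$ is $\sigma^2:=\langle\nu,d^2\rangle$.

The fluctuations of $S_n$ are governed by
$$\Psi(\theta):=\Lambda(\theta f)-\theta\mu,\qquad\theta\ge0.$$

**Lemma 3.**

(i) *$\Psi$ is non-negative and convex, and $\Psi(\theta)=o(\theta)$ as $\theta\downarrow0$.*

(ii) *If an irreducible optimal flow has variance $\sigma^2$, then $\Psi(\theta)\ge\sigma^2\theta^2/2+o(\theta^2)$.*

(iii) *If $f\ge0$, $\mu=0$ and $f$ is positive on some edge in $C$, then $\Psi(\theta)>0$ for all $\theta>0$.*

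We will work under the assumption that
$$\Psi(\theta)\sim c\,\theta^\alpha/\alpha\quad\text{as }\theta\downarrow0,\qquad\text{with }c>0\text{ and }\alpha>1,\tag{3}$$
and then write $\beta:=\alpha/(\alpha-1)$. For semialgebraic models, this only excludes a degenerate case.

**Lemma 4.** *If the credal sets are semialgebraic, then either $\Psi$ vanishes near zero or (3) holds with $\alpha$ rational. Furthermore, $\omega(\theta f)=O(\theta^\varepsilon)$ for some $\varepsilon>0$.*

**Example 3.** For the reward in Example 2, $\mu=0$. With $\lambda:=e^{\Psi(\theta)}$ and $\theta$ small, the eigenvalue equation reduces to
$$\lambda^2=\max_\epsilon\,(\epsilon\lambda e^\theta+1-\epsilon-\epsilon^2)=1+(\lambda e^\theta-1)^2/4.$$
Since $\lambda=1+o(\theta)$, we get $\Psi(\theta)\sim\theta^2/8$. So $\alpha=\beta=2$ and $c=1/4$.

## 4 LIMIT LAWS

Fix any initial state $x_0\in C$. We study
$$u_n(t):=\overline{\mathrm P}_{x_0}(S_n\ge n\mu+t,\ \tau>n).$$
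None of the limits below depends on $x_0$.

### 4.1 WEIBULL LAWS

Under (3), we call $f$ *dominated* if there are $g\in\mathbb R^C$ and $t>0$ such that $\tilde f:=f-\mu+\nabla g$ satisfies
$$\Lambda\big(\theta(\tilde f+t|\tilde f|)\big)=O(\theta^\alpha)\quad\text{as }\theta\downarrow0.\tag{4}$$
This is automatic if $f\ge0$ and $\mu=0$.

**Theorem 5.** *Assume (3). If $\alpha<2$ or $f$ is dominated, then for all $s\in\mathbb R$,*
$$\lim_{n\to\infty}u_n(sn^{1/\alpha})=\exp\big(-\kappa\max\{s,0\}^\beta\big),\qquad\kappa:=\frac{c^{1-\beta}}{\beta}.\tag{5}$$

The process that achieves this limit depends on the horizon $n$. The second part of the next result describes what a single process can achieve.

**Theorem 6.** *Assume that the credal sets are semialgebraic. Let $f$ be the indicator of a risky edge or, more generally, any reward as in Lemma 3(iii). Then there are a rational $\beta>1$ and some $\kappa>0$ with the following properties.*

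(i) *For all $s\ge0$, $\ \overline{\mathrm P}_{x_0}(S_n\ge sn^{1-1/\beta},\ \tau>n)\to e^{-\kappa s^\beta}$.*

(ii) *For every positive non-decreasing sequence $(b_n)$,*
$$\overline{\mathrm P}_{x_0}(\tau=\infty\text{ and }S_n\ge b_n\text{ for all large }n)=\begin{cases}1&\text{if }\sum_n(b_n/n)^\beta<\infty,\\0&\text{otherwise.}\end{cases}$$

**Example 4.** In the running example, the upper probability of using the loop at least $s\sqrt n$ times in $n$ steps, without reaching $\mathsf R$, tends to $e^{-2s^2}$. A quota of order $\sqrt n/(\log n)^r$ can be sustained forever if and only if $r>1/2$.

**Example 5.** De Bock et al. [2026, Example 11] consider a system with two regimes $\mathsf A,\mathsf B$, a warning state $\mathsf W$ and an absorbing failure state. Each regime leads to the other or, with any probability up to a positive bound, to $\mathsf W$. For any sufficiently small $p\ge0$, the system can move from $\mathsf W$ to $\mathsf A$ with probability $p$, fail with probability $p^a$, and otherwise stay. Here $a>1$ is fixed.

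Take $C=\{\mathsf A,\mathsf B,\mathsf W\}$ and let $f$ count the restarts $\mathsf W\to\mathsf A$. Put $\lambda:=e^{\Psi(\theta)}$ and normalise the eigenvector by $h(\mathsf W)=1$. The equations at $\mathsf A$ and $\mathsf B$ give $h(\mathsf A)=1+O(\lambda-1)=1+o(\theta)$. The equation at $\mathsf W$ then gives $\Psi(\theta)\sim\max_p(p\theta-p^a)$. By Theorem 5, the upper probability of surviving $n$ steps with at least $sn^{1-1/a}$ restarts tends to $e^{-s^a}$.

### 4.2 POWERS OF THE NORMAL TAIL

When $\alpha=2$, the gain from taking risks can be of the same order as the ordinary random fluctuations. Let $\overline\Phi(s):=\mathrm P(Z\ge s)$, with $Z$ standard normal.

**Theorem 7.** *Assume (3) with $\alpha=2$, and assume that there is a unique optimal flow, with variance $\sigma^2$. Then $\sigma^2\le c$. If $\sigma=0$, then (5) holds. If $\sigma>0$, then*
$$\lim_{n\to\infty}u_n(s\sqrt n)=\overline\Phi(s/\sigma)^{\sigma^2/c}\qquad\text{for all }s\in\mathbb R.$$

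The power comes from the Cole–Hopf transformation of the deterministic KPZ equation. Chatterjee [2021] obtains this equation as the scaling limit of smooth, monotone, translation-invariant recursions. Our recursion need not be smooth, and it involves a state variable for which we assume no mixing. In particular, the correctors $\ell_{\theta f}/\theta$ may be unbounded as $\theta\downarrow0$.

**Example 6.** Let $\mathcal X=\{-1,1,\dagger\}$ with $\dagger$ absorbing, $C=\{-1,1\}$ and $f(x,y)=y$. For some $r\ge0$, let
$$\mathcal Q^{-1}=\mathcal Q^{1}=\{q:(q(1)-q(-1))^2\le2r\,q(\dagger)\}.$$
The only flow is fair coin tossing, so $\mu=0$ and $\sigma=1$. For small $\theta$,
$$e^{\Psi(\theta)}=\cosh\theta+\frac{r\sinh^2\theta}{2\cosh\theta},$$
so $c=1+r$ and the limit is $\overline\Phi(s)^{1/(1+r)}$.

If both credal sets are instead the disc inscribed in the simplex, then $e^{\Psi(\theta)}=(2\cosh\theta+\sqrt{2\cosh2\theta-1})/3$. Now $c=2$, and the limit is the square root of the normal tail.

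### 4.3 THE CLASSIFICATION

For semialgebraic models and typical rewards, there are no other limit laws.

**Theorem 8.** *Assume that the credal sets are semialgebraic, and fix $f_0\in\mathbb R^{C\times C}$. For Lebesgue-almost every $v\in\mathbb R^C$, the reward $f(x,y):=f_0(x,y)+v(x)$ satisfies exactly one of the following.*

(i) *There are $a,\theta>0$ such that $u_n(t)\le ae^{-\theta t}$ for all $n$ and $t$.*

(ii) *There are $\kappa>0$ and a rational $\beta>1$ such that $u_n(sn^{1-1/\beta})\to\exp(-\kappa\max\{s,0\}^\beta)$ for all $s$.*

(iii) *There are $\sigma>0$ and $\gamma\in\,]0,1]$ such that $u_n(s\sqrt n)\to\overline\Phi(s/\sigma)^\gamma$ for all $s$.*

*If $\overline{\mathrm T}$ is finitely generated, or if $C$ cannot be left, then for almost every $v$ either (i) holds or (iii) holds with $\gamma=1$.*

With $f_0=0$, this covers almost every function of the state. By Fubini's theorem, it also covers almost every function of the transition. Examples 5 and 6 show that every rational $\beta>1$ and every $\gamma\in\,]0,1]$ arises in a semialgebraic model.

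The exceptional set cannot be dropped. For independent centred steps whose variance ranges over a non-degenerate interval of positive numbers, the limit is a $G$-normal tail [Peng, 2008, Peng and Zhou, 2020], which is not on the list.

---

# Supplementary Material

Appendix A proves the lemmas of Section 3. Appendices B, C and D treat the Weibull laws, the powers of the normal tail and the classification.

## A GROWTH RATES AND ENTROPY

**Lemma 9.**

(i) *For every edge $x\to y$ in $C$ and every $a>0$, some $q\in\mathcal Q^x$ has $q(y)>a\,q(C^{\mathrm c})$.*

(ii) *For every $x\in C$, some $q\in\mathcal Q^x$ has $q(C)=1$.*

(iii) *If $h\ge0$ and $\overline{\mathrm T}_0h\le h$, then $h$ is constant.*

*Proof.* For $x\in C$ and $z\in A\setminus C$ there is no edge $x\to z$. So there is some $a_z$ with $q(z)\le a_zq(A^{\mathrm c})$ on $\mathcal Q^x$. Hence $q(C^{\mathrm c})\le(1+\sum_za_z)q(A^{\mathrm c})$, and (i) follows from (1). For (ii), apply (i) to an edge that leaves $x$, let $a\to\infty$ and use compactness.

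For (iii), let $x$ minimise $h$, and suppose that $x\to y$ with $h(y)>h(x)$. By (i), some $q\in\mathcal Q^x$ satisfies
$$\sum_{z\in C}q(z)h(z)\ge h(x)-h(x)q(C^{\mathrm c})+(h(y)-h(x))q(y)>h(x),$$
a contradiction. So no edge leaves the set of minimisers, which must therefore be $C$. □

*Proof of Lemma 2.* Every state of $C$ has an incoming edge from $C$, so $\overline{\mathrm T}_Fh\ne0$ for non-zero $h\ge0$. Brouwer's theorem, applied to the normalised map on the simplex, gives a non-negative eigenvector with a positive eigenvalue. Positivity of its entries propagates backwards along edges, so all of them are positive.

By backward recursion, the upper expectation in (2) equals $\overline{\mathrm T}_F^n1(x)$. Bounding $1$ between multiples of $e^{\ell_F}$ proves (2) and the uniqueness of $\Lambda(F)$. Lemma 9(ii) then gives $|\Lambda(F)|\le\|F\|_\infty$. As $F\to0$, every limit point $h$ of eigenvectors normalised to sum one thus satisfies $\overline{\mathrm T}_0h=h$. It is a positive constant by Lemma 9(iii), so $\omega(F)\to0$. □

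We use relative entropy in the manner of Dupuis and Ellis [1997]. For $x\in C$ and a mass function $\rho$ on $C$, let
$$J(x,\rho):=\min_{q\in\mathcal Q^x}\sum_{y\in C}\rho(y)\log\frac{\rho(y)}{q(y)}\in[0,\infty].$$
This is lower semicontinuous in $\rho$, and vanishes exactly when $\rho\in\mathcal Q^x$. Jensen's inequality and the eigenvalue equation give
$$\sum_{y\in C}\rho(y)(F+\nabla\ell_F)(x,y)\le\Lambda(F)+J(x,\rho).\tag{6}$$
If $q_F^x$ attains the maximum in $\overline{\mathrm T}_Fe^{\ell_F}(x)$, then equality holds for the *tilted* mass function
$$\rho_F^x(y):=q_F^x(y)\exp\big((F+\nabla\ell_F)(x,y)-\Lambda(F)\big).$$

For a circulation $\nu$, put $J(\nu):=\sum_x\pi_\nu(x)J(x,P_\nu(x,\cdot))$. Averaging (6), with equality for a stationary law of the tilted chain, gives
$$\Lambda(F)=\max\{\langle\nu,F\rangle-J(\nu):\nu\text{ is a circulation},\ |\nu|=1\}.\tag{7}$$
This is a finite-state form of the formula of Anantharam and Borkar [2017]. In particular, $\Lambda$ is convex.

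*Proof of Lemma 3.* (i) Non-negativity and convexity follow from (7). If $\nu_\theta$ attains (7) for $\theta f$, then
$$0\le\Psi(\theta)=\theta(\langle\nu_\theta,f\rangle-\mu)-J(\nu_\theta).$$
So $J(\nu_\theta)\to0$, and all limit points of $\nu_\theta$ are flows. Hence $\limsup\Psi(\theta)/\theta\le0$.

(ii) For small $\theta$, let $\nu'$ be the circulation of mass one with rows $P_\nu(x,y)(1+\theta d(x,y))$. Its marginal tends to $\pi_\nu$. Therefore $\langle\nu',f\rangle-\mu=\langle\nu',d\rangle=\theta\sigma^2+o(\theta)$ and $J(\nu')\le\theta^2\sigma^2/2+o(\theta^2)$. Now use (7).

(iii) If $\Psi(\theta)=0$, the eigenvector $h$ satisfies $\overline{\mathrm T}_0h\le\overline{\mathrm T}_{\theta f}h=h$, so it is constant. But if $f$ is positive on the edge $x\to y$, then Lemma 9(i) gives $\overline{\mathrm T}_{\theta f}1(x)>1$, a contradiction. □

*Proof of Lemma 4.* By the Tarski–Seidenberg theorem, $e^{\Lambda(F)}$ and $e^{\omega(F)}$ are semialgebraic functions of the numbers $e^{F(x,y)}$. So $\Psi(\theta)$ and $\omega(\theta f)$ are globally subanalytic on a small interval $[0,\theta_0]$. To the right of zero, such a function either vanishes or is asymptotic to a non-zero multiple of a rational power of $\theta$ [van den Dries and Miller, 1996]. Lemmas 2 and 3(i) give the bounds on the exponents. □

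Now let $R$ be any law on paths of $n\le\infty$ steps in $C$ that start in $x_0$. Let $\mathcal F_k$ be generated by $X_0,\dots,X_k$, and let $\rho_k$ be the conditional law of $X_{k+1}$ given $\mathcal F_k$. Define
$$J_k:=J(X_k,\rho_k),\qquad K(R):=\mathrm E_R\sum_{k<n}J_k.$$
We call $K(R)$ the *cost* of $R$. By the chain rule, it is the least relative entropy of $R$ with respect to a compatible measure: choose a minimiser in $J_k$ after every history. This has two standard consequences, in which $\{\tau>\infty\}$ means $\{\tau=\infty\}$.

First, if $P$ is compatible and $\mathcal A\subseteq\{\tau>n\}$ is an event in $\mathcal F_n$ of positive probability, then
$$K(P(\cdot\mid\mathcal A))\le-\log P(\mathcal A).\tag{8}$$
Second, for every bounded $\mathcal F_n$-measurable $G$,
$$\log\overline{\mathrm E}_{x_0}(e^G\mathbb I_{\{\tau>n\}})\ge\mathrm E_RG-K(R).\tag{9}$$
Take $G=-b\,\mathbb I_{\mathcal A^{\mathrm c}}$ and let $b\to\infty$. Then (9) shows that events whose $R$-probability tends to one have upper probability asymptotically at least $\exp(-\limsup K(R))$.

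## B PROOFS FOR THEOREMS 5 AND 6

In this appendix and the next, we assume (3) and subtract a constant from $f$ so that $\mu=0$. We write
$$a_n:=n^{1/\alpha},\quad H(p):=cp^\alpha/\alpha,\quad\omega_\theta:=\omega(\theta f),\quad g_\theta:=\ell_{\theta f}/\theta,\quad d_\theta:=f+\nabla g_\theta.$$
Then $n\Psi(p/a_n)\to H(p)$ for all $p>0$. For any process, $\Delta e_k:=e_{k+1}-e_k$.

### B.1 A COMMON MARTINGALE

Under a law $R$ as above, let $\delta_k^\theta:=\mathrm E(d_\theta(X_k,X_{k+1})\mid\mathcal F_k)$. By (6),
$$\theta\delta^\theta_k\le\Psi(\theta)+J_k,\tag{10}$$
with equality if $\rho_k=\rho^{X_k}_{\theta f}$. Since $|\delta|=2\delta^+-\delta$, it follows that
$$\theta\,\mathrm E\sum_{k<n}|\delta^\theta_k|\le2n\Psi(\theta)+2K(R)+\omega_\theta-\theta\,\mathrm ES_n.\tag{11}$$

Put $Y_k:=S_k/a_n$. For $p>0$, let $M^p+V^p$ be the Doob decomposition of $a_n^{-1}\sum_{i<k}d_{p/a_n}(X_i,X_{i+1})$, with $M^p$ a martingale and $V^p$ predictable. By Lemma 2, the difference $Y-M^p-V^p$ and the increments of $M^p$ and $V^p$ tend to zero uniformly as $n\to\infty$. The key point is that this decomposition is asymptotically independent of $p$.

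**Lemma 10.** *If $e$ is adapted, $|e_k|\le\varepsilon$ and $\mathrm E\sum_{k<n}|\mathrm E(\Delta e_k\mid\mathcal F_k)|\le L$, then the martingale part of $e$ has second moment at most $\varepsilon^2+2\varepsilon L$.*

*Proof.* That moment is at most $\mathrm E\sum(\Delta e_k)^2=\mathrm E(e_n^2-e_0^2)-2\,\mathrm E\sum e_k\mathrm E(\Delta e_k\mid\mathcal F_k)$. □

Consider laws $R_n$ on paths of $n$ steps, possibly along a subsequence. We call them *tame* if $K(R_n)$ is bounded above and $\mathrm EY_n$ is bounded below. Write $M:=M^1$ and $V:=V^1$.

**Lemma 11.** *For tame laws and every $p>0$, the quantity $\mathrm E\sum_k|\Delta V^p_k|$ is bounded. Moreover, $\max_k|M^p_k-M_k|$ and $\max_k|V^p_k-V_k|$ tend to zero in $L^2$.*

*Proof.* The first claim follows from (11). For the second, apply Lemma 10 and Doob's inequality to the uniformly small process $(M^p+V^p)-(M+V)$. □

For fixed $m\in\mathbb N$, split time into blocks at $k_j:=\lfloor jn/m\rfloor$. Let $\Delta_j$ denote the increment from $k_j$ to $k_{j+1}$, and let $J^{(j)}$ be the sum of $J_k$ over this block. By (10),
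$$p\,\Delta_jV^p\le H(p)/m+J^{(j)}+o(1).\tag{12}$$

**Lemma 12.** *Fix $m$ and a finite set $\Pi\subset\,]0,\infty[$. Suppose that in block $j$, the law $R_n$ uses the tilted mass functions for $p_jf/a_n$, where $p_j\in\Pi$ is $\mathcal F_{k_j}$-measurable. Then these laws are tame, $\Delta_jV-H'(p_j)/m\to0$ in $L^2$, and*
$$K(R_n)=\frac1m\,\mathrm E\sum_{j<m}\big(p_jH'(p_j)-H(p_j)\big)+o(1).$$

*Proof.* Equality in (10) gives
$$J^{(j)}=p_j\Delta_jV^{p_j}-H(p_j)/m+o(1).\tag{13}$$
Combined with (12) for $rp_j$, with $r>0$ fixed, this yields
$$rp_j\Delta_jV^{rp_j}-p_j\Delta_jV^{p_j}\le\big(H(rp_j)-H(p_j)\big)/m+o(1).\tag{14}$$
Given $\mathcal F_{k_j}$, each $\Delta_jV^p$ has the same conditional mean as $\Delta_jY$, up to $o(1)$. This mean is bounded above by (14) with $r=2$, and bounded below by (13) and $J^{(j)}\ge0$. By (13), the laws are tame.

Lemma 11 now lets us replace the left side of (14) by $(r-1)p_j\Delta_jV$, up to an error that vanishes in $L^2$. Letting $r\to1$ from both sides proves the claim about $\Delta_jV$. The cost then follows from (13). □

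### B.2 THE WEIBULL LIMIT

*Proof of Theorem 5.* Markov's inequality and (2) give $\limsup u_n(sa_n)\le e^{H(p)-ps}$ for all $p>0$. The infimum over $p$ is the right side of (5).

For the lower bound, choose $p>0$ with $H'(p)>s$, and apply Lemma 12 with $m=1$ and $\Pi=\{p\}$. It suffices to prove that
$$\mathrm EM_n^2\to0.\tag{15}$$
Indeed, then $Y_n\to H'(p)$ in probability, so (9) gives $\liminf u_n(sa_n)\ge e^{H(p)-pH'(p)}$. Letting $H'(p)\downarrow\max\{s,0\}$ yields (5).

Suppose first that $\alpha<2$. Take $p'>p$, and let $\theta:=p/a_n$, $\theta':=p'/a_n$ and $\xi_k:=(\theta'd_{\theta'}-\theta d_\theta)(X_k,X_{k+1})$. The form of the tilt and the eigenvalue equation for $\theta'f$ give
$$\mathrm E(e^{\xi_k}\mid\mathcal F_k)\le e^{\Psi(\theta')-\Psi(\theta)}\le e^{\Psi(\theta')}.$$
For large $n$ we have $|\xi_k|\le1$, and hence $e^{\xi_k}\ge1+\xi_k+\xi_k^2/3$. Also, $\mathrm E\sum\xi_k\to(p'-p)H'(p)>0$. Therefore $\limsup\mathrm E\sum\xi_k^2\le3H(p')$. The martingale part of $\sum\xi_k$ is $p'M^{p'}-pM^p$, so Lemma 11 gives
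$$\limsup_n\mathrm EM_n^2\le\frac{3H(p')}{(p'-p)^2}.$$
Since $\alpha<2$, letting $p'\to\infty$ proves (15).

Suppose next that $f$ is dominated, and let $\tilde S_k$ be the cumulative value of $\tilde f$. Sum (6) along the path, with $F=(\tilde f+t|\tilde f|)/a_n$. By (4) and tameness,
$$\mathrm E\sum_{k<n}|\tilde f(X_k,X_{k+1})|=O(a_n).$$
So the martingale part of $\tilde S/a_n$ has second moment $O(1/a_n)$, and its predictable part has bounded expected variation. Applying Lemma 10 to the uniformly small process $M+V-\tilde S/a_n$ proves (15). □

### B.3 THE SERIES TEST

*Proof of Theorem 6.* No flow uses a risky edge, so the indicator of such an edge has $\mu=0$. Part (i) follows from Lemmas 3(iii) and 4 and Theorem 5.

For (ii), we use the dyadic blocks $2^j\le k<2^{j+1}$, $j\ge1$. Let $S^{(j)}$ be the reward in block $j$, and $K_j$ its expected cost. By monotonicity, the series converges if and only if $(2^{-j/\alpha}b_{2^j})_j\in\ell^\beta$.

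Given a summable sequence $\kappa_j\ge j^{-2}$, put $\theta_j:=(\kappa_j2^{-j})^{1/\alpha}$. Then $2^j\Psi(\theta_j)\sim c\kappa_j/\alpha$. By Lemma 4, the numbers $\theta_j$, $\omega_{\theta_j}$ and $\omega_{2\theta_j}$ decay geometrically.

*Necessity.* Suppose that a compatible measure gives positive probability to $\{\tau=\infty,\ S_n\ge b_n\text{ for all }n\ge n_0\}$, for some $n_0$. Let $R$ be the corresponding conditional law. By (8), $\sum K_j<\infty$. With $\kappa_j:=K_j+j^{-2}$, inequality (10) gives
$$\theta_j\mathrm ES^{(j)}\le2^j\Psi(\theta_j)+K_j+\omega_{\theta_j}=O(\kappa_j).$$
So $2^{-j/\alpha}\mathrm ES^{(j)}=O(\kappa_j^{1/\beta})$, which is a sequence in $\ell^\beta$. For large $j$, we have $b_{2^j}\le O(1)+\sum_{i<j}\mathrm ES^{(i)}$. Convolution with a geometric sequence preserves $\ell^\beta$, so the series converges.

*Sufficiency.* If the series converges, we can choose summable $\kappa_j\ge j^{-2}$ such that $2^{j/\alpha}\kappa_j^{1/\beta}/b_{2^{j+2}}\to\infty$. Let $R$ use the cost-free mass functions of Lemma 9(ii) before time $2^{j_0}$, and the tilt for $\theta_jf$ in each block $j\ge j_0$. Equality in (10) for $\theta_j$, and the inequality for $2\theta_j$, give
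$$K_j\le\theta_j\mathrm ES^{(j)}+\omega_{\theta_j},\qquad2\theta_j\mathrm ES^{(j)}\le2^j\Psi(2\theta_j)+K_j+\omega_{2\theta_j}.$$
Hence $\theta_j\mathrm ES^{(j)}$ and $K_j$ are $O(\kappa_j)$, uniformly in $j_0$.

In block $j$ we have $\theta_j\delta_k^{\theta_j}\ge\Psi(\theta_j)$. So, with $N_j$ the martingale part of the block sum of $\theta_jd_{\theta_j}$,
$$\theta_jS^{(j)}\ge2^j\Psi(\theta_j)-\omega_{\theta_j}+N_j.$$
Since $f\ge0$, the martingale part of $\theta_jS^{(j)}$ has second moment at most $\theta_j^2\|f\|_\infty\mathrm ES^{(j)}=O(\theta_j)$. The conditional increments of $\ell_{\theta_jf}(X_k)$ are differences of the non-negative terms $\theta_j\delta_k^{\theta_j}$ and $\theta_j\mathrm E(f(X_k,X_{k+1})\mid\mathcal F_k)$, whose expected block sums are bounded. By Lemma 10, therefore, $\mathrm EN_j^2=O(\theta_j+\omega_{\theta_j})$.

The Borel–Cantelli lemma now gives $N_j/\kappa_j\to0$ almost surely. So, almost surely, for all large $j$,
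$$S^{(j)}\ge\frac{c}{2\alpha}2^{j/\alpha}\kappa_j^{1/\beta}\ge b_{2^{j+2}}.$$
This implies $S_n\ge b_n$ for $2^{j+1}\le n<2^{j+2}$. By (9), the upper probability in (ii) is at least $\exp(-\sum_{j\ge j_0}K_j)$, which tends to one as $j_0\to\infty$. □

## C PROOF FOR THEOREM 7

Here $a_n=\sqrt n$ and $H(p)=cp^2/2$. Let $\nu$ be the unique optimal flow. It is irreducible, because its normalised irreducible components are optimal too.

### C.1 IDENTIFYING THE VARIANCE

**Lemma 13.** *For tame laws and $t\in\,]0,1]$, $\ \sum_{k<\lfloor nt\rfloor}(\Delta M_k)^2\to\sigma^2t$ in $L^1$.*

*Proof.* Put $\theta:=n^{-1/2}$. For an interval $I$ of times, let $\hat\nu_I$ be $1/n$ times the transition counts during $I$. By Lemma 11, $\mathrm E\sum(\Delta V_k)^2\to0$. So it suffices to show that $\langle\hat\nu_I,d_\theta^2\rangle\to\sigma^2t$ in $L^1$, for $I=\{k<\lfloor nt\rfloor\}$.

*Step 1: $\hat\nu_I\to t\nu$ in $L^1$.* Let $q_k\in\mathcal Q^{X_k}$ attain $J_k$. Orthogonality of martingale differences and Pinsker's inequality give
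$$\mathrm E\Big\|\hat\nu_I-\frac1n\sum_{k\in I}\mathbb I_{X_k}\otimes q_k\Big\|_1\le O(n^{-1/2})+\sqrt{2K(R_n)/n}.$$
The marginals of $\hat\nu_I$ differ by $O(1/n)$. The same holds for the remaining interval $I'$. Since the credal sets are closed and convex, every limit in law of $(\hat\nu_I,\hat\nu_{I'})$ has the form $(t\nu',(1-t)\nu'')$, for random flows $\nu'$ and $\nu''$. By tameness, $t\langle\nu',f\rangle+(1-t)\langle\nu'',f\rangle$ has non-negative mean. Both terms are non-positive, so $\nu'$ is almost surely optimal, and hence equal to $\nu$.

*Step 2: $d_\theta\to d$ on the support of $\nu$.* For $\pi_\nu(x)>0$, inequality (6) gives
$$r_\theta(x):=\sum_yP_\nu(x,y)d_\theta(x,y)\le\Psi(\theta)/\theta\to0.$$
The $\pi_\nu$-mean of $r_\theta$ is zero, so $r_\theta\to0$. Now $r_\theta=(P_\nu-\mathrm{Id})(g_\theta-g)$, and the kernel of $P_\nu-\mathrm{Id}$ consists of the constants. The claim follows.

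*Step 3: other transitions do not contribute.* Fix $(y,z)$ with $\nu(y,z)=0$. Let $nm_n$ be the expected number of transitions from $y$ to $z$, and $D_n:=|g_\theta(z)-g_\theta(y)|$. By Step 1, $m_n\to0$, so we only need to show that $m_nD_n^2\to0$. Passing to subsequences, we may assume that $D_n\to\infty$.

Fix $\eta>0$ and consider the second scale $\theta':=\eta/D_n\to0$. Since $\theta D_n\le\omega_\theta\to0$, eventually $\theta'\ge\theta$. The oscillation of $g_{\theta'}$ is at most $\omega_{\theta'}D_n/\eta=o(D_n)$. So $h:=g_\theta-g_{\theta'}$ eventually satisfies $|h(z)-h(y)|\ge D_n/2$, and its oscillation is at most $\sqrt n\le n\theta'$. Applying (11) at both scales, we find a constant $c_1$, independent of $\eta$, such that for large $n$,
$$\mathrm E\sum_k\big|\mathrm E(h(X_{k+1})-h(X_k)\mid\mathcal F_k)\big|\le c_1n\theta'.$$

Shift $h$ so that $h(y)=-h(z)$, and consider the discrete Tanaka terms
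$$|h(X_{k+1})|-|h(X_k)|-\operatorname{sgn}(h(X_k))\big(h(X_{k+1})-h(X_k)\big).$$
They are non-negative, and they equal $|h(z)-h(y)|$ at every transition from $y$ to $z$. Summing and taking expectations gives $nm_nD_n/2\le(1+c_1)n\theta'$. That is, $m_nD_n^2\le2(1+c_1)\eta$, and $\eta$ was arbitrary. □

Lemma 3(ii) gives $\sigma^2\le c$. If $\sigma=0$, then Lemma 13 gives (15), and hence (5). From now on, $\sigma>0$ and $\gamma:=\sigma^2/c$.

### C.2 PASSING TO THE LIMIT

Let $\varphi$ be smooth, bounded and non-decreasing, with bounded derivatives of all orders. For $t\in[0,1]$ and $z\in\mathbb R$, put
$$w(t,z):=\gamma\log\mathrm E\exp\big(\varphi(z+\sigma\sqrt{1-t}\,Z)/\gamma\big).$$
All derivatives of $w$ are bounded, $w_z\ge0$ and $w(1,\cdot)=\varphi$. As $e^{w/\gamma}$ solves the backward heat equation,
$$w_t+\tfrac12\sigma^2w_{zz}+H(w_z)=0.\tag{16}$$
Fix $m$ and let $t_j:=j/m$. Below, $o(1)$ refers to $n\to\infty$, and the constants in $O(\cdot)$ do not depend on $m$ or $n$.

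**Lemma 14.** *Consider tame laws. For each $n$, let $U$ be $\mathcal F_{k_j}$-measurable and let $D$ be any variable, with $\|D\|_2$ bounded in $n$. With $p:=w_z(t_j,U)$,*
$$\begin{aligned}&\mathrm E\big(w(t_{j+1},U+\Delta_jM+D)-w(t_j,U)\big)\\&\qquad=\mathrm E\big(pD-H(p)/m\big)+O\big(m^{-3/2}+m^{-1/2}\|D\|_2+\|D\|_2^2\big)+o(1).\end{aligned}$$

*Proof.* Write $N:=\Delta_jM$. Then $\mathrm E(N\mid\mathcal F_{k_j})=0$ and, by Lemma 13, $\mathrm E(N^2\mid\mathcal F_{k_j})\to\sigma^2/m$ in $L^1$. Martingales with uniformly vanishing increments, whose quadratic variations converge in probability to a constant, are asymptotically normal with that variance [McLeish, 1974]. So $N$ converges in law to $\sigma Z/\sqrt m$. Its second moment converges too, so $N^2$ is uniformly integrable, and
$$\mathrm E\big(N^2\min\{1,|N|\}\big)=O(m^{-3/2})+o(1).$$
Taylor's formula and (16) now give
$$\mathrm E\big(w(t_{j+1},U+N)-w(t_j,U)\big)=-\mathrm EH(p)/m+O(m^{-3/2})+o(1).$$
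Adding $D$ to the argument changes $w$ by $pD+O(|D|(|N|+|D|+1/m))$. The Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 7. Upper bound.* We may restrict attention to a subsequence on which $u_n(s\sqrt n)$ is bounded away from zero. Condition asymptotically optimal compatible measures on $\{Y_n\ge s,\tau>n\}$. By (8), the resulting laws $R_n$ are tame, and $\log u_n(s\sqrt n)\le-K(R_n)+o(1)$.

By (12) and Lemma 11, for each $p>0$,
$$\Delta_jV\le\frac{cp}{2m}+\frac{J^{(j)}}{p},$$
up to an error that vanishes in probability. The infimum of the right side over $p$ is $D_j:=\sqrt{2cJ^{(j)}/m}$. For bounded $J^{(j)}$, it is approximated uniformly by a minimum over finitely many $p$. As $J^{(j)}$ is tight, $(\Delta_jV-D_j)^+\to0$ in probability.

Let $U_0:=0$ and $U_{j+1}:=U_j+\Delta_jM+D_j$. Then $(s-U_m)^+\to0$ in probability. Moreover, $pD_j-H(p)/m\le J^{(j)}$ for every $p$, and $\sum_j\|D_j\|_2^2=2cK(R_n)/m$. Summing Lemma 14 over $j$ gives
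$$\varphi(s)-o(1)\le\mathrm E\varphi(U_m)\le w(0,0)+K(R_n)+O(m^{-1/2})+o(1).$$
Letting $n\to\infty$ and then $m\to\infty$, we get $\limsup\log u_n(s\sqrt n)\le w(0,0)-\varphi(s)$. Now let $e^\varphi$ tend boundedly to $\mathbb I_{[s,\infty[}$, with $\varphi(s)=0$. The right side tends to $\gamma\log\overline\Phi(s/\sigma)$.

*Lower bound.* Use the laws of Lemma 12, with $p_j$ the least multiple of $1/m$ that exceeds $\bar p_j:=w_z(t_j,Y_{k_j})$. These values lie in a finite set, because $w_z$ is bounded. Apply Lemma 14 with $U=Y_{k_j}$ and $D=\Delta_jY-\Delta_jM$. By Lemma 12, $D-cp_j/m\to0$ in $L^2$ and $K(R_n)=\mathrm E\sum_jcp_j^2/(2m)+o(1)$. Since
$$c\bar p_jp_j-H(\bar p_j)=cp_j^2/2-c(p_j-\bar p_j)^2/2,$$
summing over $j$ gives
$$\mathrm E\varphi(Y_n)-K(R_n)=w(0,0)+O(m^{-1/2})+o(1).$$
By (9), $\liminf\overline{\mathrm E}_{x_0}(e^{\varphi(Y_n)}\mathbb I_{\{\tau>n\}})\ge e^{w(0,0)}$.

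For $\varepsilon\in\,]0,1[$, choose $\varphi$ with $e^\varphi=\varepsilon$ on $]-\infty,s]$ and $e^\varphi=1$ on $[s+\varepsilon,\infty[$. Then
$$\liminf u_n(s\sqrt n)\ge\overline\Phi((s+\varepsilon)/\sigma)^\gamma-\varepsilon,$$
and we let $\varepsilon\downarrow0$. □

## D PROOF FOR THEOREM 8

Write $f_v(x,y):=f_0(x,y)+v(x)$. For a simple cycle $\Gamma$ on $C$, possibly a loop, let $\nu_\Gamma$ be the uniform distribution on its transitions, $\pi_\Gamma$ the marginal and $C_\Gamma$ its set of states. We exclude three Lebesgue-null sets of vectors $v$:

(a) those where the convex function $v\mapsto\max_\nu\langle\nu,f_v\rangle$, with $\nu$ ranging over flows, is not differentiable;

(b) those for which two simple cycles with different sets of states have the same mean reward;

(c) the boundaries of the countably many convex sets
$$W_{\Gamma,\alpha}:=\Big\{v:\limsup_{\theta\downarrow0}\theta^{-\alpha}\big(\Lambda(\theta f_v)-\theta\langle\nu_\Gamma,f_v\rangle\big)<\infty\Big\},\qquad\alpha\in\mathbb Q.$$

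Fix any other $v$, and let $f:=f_v$.

**Lemma 15.** *The optimal flow is unique.*

*Proof.* The marginal of an optimal flow is a subgradient of the function in (a). So all optimal flows have the same marginal $\pi$. They are irreducible, since their normalised components are optimal as well.

Take two of them, with matrices $P$ and $P'$. Let $\bar P:=(P+P')/2$, and let $d$ come from the Poisson equation for $\bar P$. Fix $x$ with $\pi(x)>0$. The means of $d(x,\cdot)$ under $P(x,\cdot)$ and $P'(x,\cdot)$ sum to zero, so we may assume that the first is non-negative.

Replace row $x$ of $\bar P$ by its average with $P(x,\cdot)$. The new matrix is irreducible and compatible, and its flow gives $d$ a non-negative mean. This flow is therefore optimal, and has marginal $\pi$. Two matrices that preserve $\pi$ and agree outside row $x$ also agree in that row. Hence $P(x,\cdot)=P'(x,\cdot)$. □

**Lemma 16.** *If (3) holds with a rational $\alpha>2$, then $f$ is dominated.*

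*Proof.* By Lemma 3(ii), the optimal flow has variance zero. So $\tilde f:=f-\mu+\nabla g$ vanishes on its support, where the Poisson solution $g$ is extended arbitrarily to $C$. All simple cycles in this support have mean $\mu$, so by (b) they have the same states. A chord would create a shorter cycle. Hence the optimal flow is $\nu_\Gamma$, for a single cycle $\Gamma$.

Now $v\in W_{\Gamma,\alpha}$, and by (c) it is an interior point. Choose $t>0$ with $v+te\in W_{\Gamma,\alpha}$ for all $e\in\{-1,1\}^C$. By (7), there is a constant $c_2$ such that, for all small $\theta$ and all circulations $\eta$,
$$\theta\langle\eta,\tilde f\rangle+\theta t\big\|\pi_\eta-|\eta|\pi_\Gamma\big\|_1-J(\eta)\le c_2|\eta|\theta^\alpha.\tag{17}$$
Let $\Gamma^{\mathrm c}$ denote the transitions outside $\Gamma$. We claim that for $|\eta|=1$,
$$\theta\langle\eta,\tilde f\rangle+\tfrac12\theta t\,\eta(\Gamma^{\mathrm c})-J(\eta)\le c_2(1+|C|)\theta^\alpha.\tag{18}$$
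Since $|\tilde f|\le\|\tilde f\|_\infty\mathbb I_{\Gamma^{\mathrm c}}$, this implies (4), by (7).

The left side of (18) is additive over irreducible components, so we may assume that $\eta$ is irreducible, with $J(\eta)<\infty$. If $\pi_\eta(C_\Gamma)=0$, then (18) follows directly from (17). Otherwise, consider the following closed walk for each $x\in C_\Gamma$ with $\pi_\eta(x)>0$. Start in $x$, move according to $P_\eta$ until the first return to $C_\Gamma$, and then follow $\Gamma$ until $x$ is reached. Let $\eta_x$ be $\pi_\eta(x)$ times the expected transition counts of this walk.

Each $\eta_x$ is a circulation. By the excursion decomposition of a stationary chain, the first parts of the walks add up to $\eta$. The second parts add up to a circulation on $\Gamma$. So $\sum_x\eta_x=\eta+b\nu_\Gamma$, for some $0\le b\le|C|$.

The rows of $\eta_x$ at $x$ and on $B:=C\setminus C_\Gamma$ are those of $\eta$. Its other rows follow $\Gamma$ and have cost zero. Therefore
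$$\sum_xJ(\eta_x)=J(\eta),\qquad\sum_x\langle\eta_x,\tilde f\rangle=\langle\eta,\tilde f\rangle,\qquad\sum_x\eta_x(\Gamma^{\mathrm c})=\eta(\Gamma^{\mathrm c}).$$
Let $\pi'$ be the marginal of $\eta_x$, and $x^+$ the successor of $x$ on $\Gamma$. Under $\eta_x$, the state $x^+$ is entered only from $x$ or from $B$. So $\pi'(x^+)\le\eta_x(x,x^+)+\pi'(B)$, and
$$\begin{aligned}\eta_x(\Gamma^{\mathrm c})&=\pi'(x)-\eta_x(x,x^+)+\pi'(B)\\&\le\pi'(x)-\pi'(x^+)+2\pi'(B)\le2\big\|\pi'-|\eta_x|\pi_\Gamma\big\|_1.\end{aligned}$$
Summing (17) over the $\eta_x$ proves (18). □

*Proof of Theorem 8.* If $\Psi(\theta)=0$ for some $\theta>0$, then (2) and Markov's inequality give (i). Otherwise, (3) holds with $\alpha$ rational, by Lemma 4. For $\alpha<2$, apply Theorem 5. For $\alpha=2$, apply Lemma 15 and Theorem 7. For $\alpha>2$, apply Lemma 16 and Theorem 5.

The cases are exclusive. In (i), $u_n(t_n)\to0$ whenever $t_n\to\infty$. The limit of $u_n(0)$ is $1$ in (ii) and $2^{-\gamma}$ in (iii).

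Suppose that $C$ cannot be left and that (3) holds, and normalise $\mu=0$. Under the tilt for $\theta=1/a_n$, we have the exact identity
$$\mathrm E\big(e^{-\theta d_\theta(X_k,X_{k+1})}\mid\mathcal F_k\big)=e^{-\Psi(\theta)}.$$
Expand to second order and sum over $k$. By Lemmas 11 and 12,
$$\mathrm EM_n^2\to2\big(H'(1)-H(1)\big)=2c/\beta>0.$$
In each of the Weibull cases, the proof of (15) applies to this tilt, so none of them occurs. In the remaining case $\beta=2$, and Lemma 13 gives $\sigma^2=c$.

Finally, suppose that $\overline{\mathrm T}$ is finitely generated. The maximisers $q_F^x$ can then be taken to be vertices. So $\Lambda(\theta f)$ is the largest logarithmic spectral radius of $(P(x,y)e^{\theta f(x,y)})$, where $P$ ranges over the irreducible diagonal blocks of the finitely many vertex matrices restricted to $C$. For small $\theta$, this maximum is attained by a stochastic block whose flow is optimal, and hence by the matrix of the unique optimal flow. If $\sigma=0$, then $f-\mu=-\nabla g$ on its support, and $\Psi$ vanishes near zero. Otherwise, the classical expansion of the Perron root gives $\Psi(\theta)\sim\sigma^2\theta^2/2$, so $\gamma=1$. □
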